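# A Nyquist-Order Sampling Theorem for Inductive Convolution Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive Convolution Nuclear Norm Minimization (ICNNM) completes a tensor using convolution eigenvectors learned from reference data. In experiments it succeeds with most entries missing, yet its guarantee allows fewer than $k/2$ missing entries in total, where $k$ is the kernel size. We prove that, for band-limited references, it is enough to bound the size of the largest hole. For time series, a target of relative convolution rank $r$ is recovered exactly from every sampling set whose gaps are below constant multiples of $k/r$ and of the references' Nyquist spacing. Band-limited targets are recovered with exponentially small error within a constant factor of the Nyquist rate. The non-inductive method CNNM can fail at every oversampling ratio. For tensors with eigenvectors learned axis by axis, we find the sharp order of the tolerable hole size. The proofs rest on a delocalization theorem for the eigenvectors of every Toeplitz matrix whose spectral measure lies on a short arc.

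## I. Introduction

Entries of a tensor are often lost in patterns that no probability model describes, such as dropped frames or sensor outages. Liu and Zhang [2] named this setting *tensor completion with arbitrary sampling* (TCAS). To recover a target $L_0$ from its entries on a set $\Omega$, they proposed Convolution Nuclear Norm Minimization (CNNM):
$$\min_L\|\mathcal A_k(L)\|_*\quad\text{s.t.}\quad\mathcal P_\Omega(L)=\mathcal P_\Omega(L_0).\tag{1}$$
Li, Li, Du, Yu and Liu [1] learn an orthogonal matrix $K$ of convolution eigenvectors from reference tensors and solve the inductive program ICNNM:
$$\min_L\|\mathcal A_k(L)K\|_{2,1}\quad\text{s.t.}\quad\|\mathcal P_\Omega(L-M)\|_F\le\epsilon.\tag{2}$$
Here the data $M$ satisfy $\|\mathcal P_\Omega(M-L_0)\|_F\le\epsilon$.

ICNNM was designed to save computation, but it also recovers data that CNNM cannot. In [1, Fig. 2] it restores an image with 50% and 75% of the pixels missing, while CNNM fails. Existing theory is far from this regime. The theorem of [1] needs fewer than $k/(2r_K)$ missing entries, where $r_K$ is the relative convolution rank. In that experiment it allows at most 84 of 40,000. The bound in [2] has the same form, and the recent guarantee for a reflective variant of CNNM [3] concerns random sampling. This leaves a basic question.

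*Can learned eigenvectors solve TCAS when almost all entries are missing and CNNM fails?*

The answer is not obvious, because ICNNM discards the learned eigenvalues and an orthogonal $K$ gives every sinusoid the same energy. We show that the eigenvectors alone carry a smoothness prior. A sinusoid outside the references' band must spread over many of them, so its $\ell_{2,1}$ cost grows with its frequency. The contributions are as follows.

- We prove this delocalization for every band-limited spectrum, with matching upper and lower bounds on the cost of a sinusoid.
- We deduce exact and stable recovery from arbitrary sampling sets without large holes. No coherence parameter appears, and the sampling rate may tend to zero.
- We show that the hole size is optimal up to a constant, and that the advantage over CNNM is unbounded.

The closest results on such eigenvectors treat a flat spectrum, which gives Slepian's sequences [4], or the limit of vanishing bandwidth, which gives discrete orthogonal polynomials [5] (see also [6]). Our spectrum is arbitrary, and the product of bandwidth and kernel size may be large. We borrow an expected-projection formula [7], a comparison theorem for determinantal measures [8], the ladder method for orthogonal polynomials [9], [10], the sample-and-hold argument of irregular sampling [11], and the null space argument of compressed sensing [12]. Linear methods that are given the bandwidth already work at Nyquist-order density [11]. The new point is that (2) does so from eigenvectors alone.

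## II. Notations and Preliminaries

### A. Summary of Main Notations

Tensors are real, of size $m_1\times\cdots\times m_n$, and indexed cyclically, with $m=\prod_jm_j$. The kernel size is $N\times\cdots\times N$ with $N\le m_j$, and $k=N^n$. The norm $\|L\|$ of a tensor is its Frobenius norm, and that of a matrix is its operator norm.

Let $\hat L(\omega)$, $\omega\in(-\pi,\pi]^n$, be the unitary discrete Fourier transform. We call $L$ *$B$-band-limited* if $\hat L(\omega)=0$ whenever $|\omega|_\infty>B$. For a kernel $\kappa$, put $\hat\kappa(\omega)=\sum_s\kappa_se^{-\mathrm i\langle s,\omega\rangle}$.

The letters $c,C$ denote positive constants that depend only on $n$ and may change between occurrences. In hypotheses, $c$ is sufficiently small and $C$ is sufficiently large. We write $a\asymp b$ for $cb\le a\le Cb$.

### B. Convolution Matrix and Convolution Eigenvectors

The convolution matrix is defined by $\mathcal A_k(L)\mathrm{vec}(\kappa)=\mathrm{vec}(L\star\kappa)$, where $\star$ is circular convolution. The convolution eigenvectors of references $L^{\rm ref}_l$ are the eigenvectors of
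$$G=\sum_l\mathcal A_k(L_l^{\rm ref})^T\mathcal A_k(L_l^{\rm ref}).$$
For an orthogonal $K$ with columns $\kappa_i$, write
$$\sigma_i(L)=\|L\star\kappa_i\|,\qquad\Phi_I(L)=\sum_{i\in I}\sigma_i(L).$$
The sum $\Phi(L)$ over all $i$ is the objective of (2). The *relative convolution rank* $r_K(L)$ counts the nonzero $\sigma_i(L)$. Let $\mathrm{tail}_r(L)$ be the sum of all but the $r$ largest.

By Parseval's identity, $\sigma_i(L)^2=\sum_\omega|\hat\kappa_i(\omega)|^2|\hat L(\omega)|^2$ and $\sum_i|\hat\kappa_i(\omega)|^2=k$. Hence
$$\Phi(L)\ge\sqrt k\,\|L\|,\qquad\Phi_I(L)\le\sqrt{k|I|}\,\|L\|.\tag{3}$$
If $L_E$ is the part of $L$ with frequencies in $E$, Minkowski's inequality gives
$$\Phi_I(L)\ge\|L_E\|\,\min_{\omega\in E}\sum_{i\in I}|\hat\kappa_i(\omega)|.\tag{4}$$

## III. Methods and Analysis

### A. Recovery Conditions

**Definition 1.** The set $\Omega$ has *no hole of side $h$* if it meets every translate of $\{0,\dots,h-1\}^n$.

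Such a set may be completely irregular, and its sampling rate may be as low as $h^{-n}$.

**Definition 2.** Let $\mu$ be an even positive measure on $[-W,W]$ consisting of finitely many, but at least $N$, atoms. Let
$$T=\Big[\int e^{\mathrm i(s-s')\omega}\,d\mu(\omega)\Big]_{s,s'=0}^{N-1}.\tag{5}$$
An orthogonal matrix is *$W$-admissible* if its columns are eigenvectors of such a $T$, in order of decreasing eigenvalue, or if it is a limit of such matrices.

For $n=1$ and $W$-band-limited references, $G$ has the form (5), with $\mu$ the summed power spectrum. So the matrix learned in [1] is admissible, whatever the shape of that spectrum. Adding a constant floor to the whole spectrum does not change the eigenvectors.

If there are fewer than $N$ atoms, the null eigenvectors of $G$ are undetermined. We then take a limit of eigenbases of $G+\delta T$ as $\delta\downarrow0$, for any fixed $T$ of the form (5).

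For $n\ge2$, learning with a kernel that extends only along axis $j$ gives an admissible $K_j$. We call $K=K_1\otimes\cdots\otimes K_n$ *axis-wise $W$-admissible*. When $n=1$ or the power spectrum is a product, this is a matrix of eigenvectors of $G$, as in [1]. Theorem 4 treats eigenvectors of $G$ for other spectra.

### B. Main Results

**Theorem 1 (Noiseless).** *Let $K$ be axis-wise $W$-admissible, let $\epsilon=0$, and let $\Omega$ have no hole of side $h$. Then $L_0\neq0$ is the unique minimizer of (2) as long as*
$$h\le c\,\min\{N/r_K(L_0),\ 1/W\}.$$

For time series, the order $k/r_K$ that bounds the *total* number of missing entries in [1] thus bounds only the *longest run* of them, provided the references are band-limited. Theorem 1 is a special case of the next result.

**Theorem 2 (Noisy).** *Let $K$ be axis-wise $W$-admissible and let $\Omega$ have no hole of side $h$. Suppose that $hW\le c$ and $1\le r\le cN/h$. For every $L_0$, each minimizer $\bar L$ of (2) satisfies*
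$$\|\bar L-L_0\|\le C\Big(\frac{\mathrm{tail}_r(L_0)}{\sqrt{kN/h}}+h^{n/2}\epsilon\Big).$$

The tail can be bounded without any relation between target and references beyond smoothness.

**Theorem 3 (Nyquist order).** *Let $K$ be axis-wise $W$-admissible, let $\Omega$ have no hole of side $h$, and let $N\ge Ch$ and $hW\le c$. In (a)–(c), let $L_0$ be $B$-band-limited with $W\le B\le c/h$. Every minimizer $\bar L$ of (2) satisfies the following.*

*(a) If $(BN)^n\le cN/h$, which for $n=1$ is just $Bh\le c$, then*
$$\|\bar L-L_0\|\le C\big(e^{-c(N/h)^{1/n}}\|L_0\|+h^{n/2}\epsilon\big).$$

*(b) If $\Omega=\Omega_1\times\cdots\times\Omega_n$, then*
$$\|\bar L-L_0\|\le C\sqrt k\,\big(e^{-cN/h}\|L_0\|+\epsilon\big).$$
*Along an axis where $\Omega_j$ is complete, $K_j$ may be any orthogonal matrix and $L_0$ need not be band-limited.*

*(c) Put $R=\lfloor c_1N/h\rfloor$ for a small constant $c_1$. Keep the columns of $K$ indexed by $\{1,\dots,R\}^n$, and rotate the others by a uniformly random orthogonal matrix. With probability at least $1-2me^{-ck}$, simultaneously for all such $\Omega$ and $L_0$,*
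$$\|\bar L-L_0\|\le Ch^{n/2}\big(e^{-cN/h}\|L_0\|+\epsilon\big).$$

*(d) If $n=1$, then for every $L_0$ and every $s>1/2$,*
$$\|\bar L-L_0\|\le C_sh^s\Big(\sum_\omega|\omega|^{2s}|\hat L_0(\omega)|^2\Big)^{1/2}+Ce^{-cN/h}\|L_0\|+C\sqrt h\,\epsilon .$$

Part (b) covers super-resolution and frame interpolation. The signals $\pm\sin(\pi t/h)$ vanish on a lattice of step $h\ge2$. Hence no method can improve the order of the condition $Bh\le c$ or the rate $h^s$.

**Theorem 4 (Jointly learned eigenvectors).** *Let $n\ge2$, and let $K$ be any orthogonal matrix of eigenvectors of $G$. Suppose that $G_0\preceq G\preceq\chi G_0$, where $G_0=T_1\otimes\cdots\otimes T_n$ and each $T_j$ has the form (5). Then Theorem 2 holds with $N/h$ replaced by $N/(h^n\log(e\chi))$.*

The hypothesis holds if the references are $W$-band-limited, the band contains at least $N$ frequencies per axis, and their power spectrum varies by a factor of at most $\chi$ on it.

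**Theorem 5 (Limits).** *Let $\epsilon=0$.*

*(a) If $m_1$ is even and $\Omega\subset\{t:t_1\text{ even}\}$, then for every target and kernel size, CNNM has a minimizer that vanishes on all odd slices.*

*(b) Let $R$ be a power of two and let $H\ge\max(R,2)$ be an integer. Let $h\ge\max(4,H^{n/2})$ be even, and let $N=Hh$ divide every $m_j$. There are a $(2\pi R/N)$-band-limited $L_0$ with $\operatorname{rank}\mathcal A_k(L_0)=r=(2R)^n$, and a set $\Omega$ with no hole of side $2h$, such that*

- *every CNNM minimizer has error at least $(1-C/\sqrt r)\|L_0\|$;*
- *for every axis-wise $(1/N)$-admissible $K$, every ICNNM minimizer has error at least $(1-C\sqrt{H/r})\|L_0\|$.*

Fix a large $R$ and let $H\to\infty$, so that the oversampling ratio tends to infinity. CNNM keeps a relative error above $1/2$. On the same instances the error of ICNNM tends to zero, by Theorem 3(a).

For $n\ge2$, taking $r$ to be a large multiple of $H$ shows that the condition $(BN)^n\le cN/h$ has the right order. So the Nyquist condition alone does not suffice for arbitrary sets in higher order, and a modification such as the rotation in Theorem 3(c) is needed.

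### C. Delocalization of the Learned Eigenvectors

The recovery results come from the following theorem. Its constants are absolute. In particular, they do not depend on the positions or masses of the atoms.

**Theorem 6 (Delocalization).** *There is $\eta>0$ with the following property. Let $\kappa_1,\dots,\kappa_N$ be the columns of a $W$-admissible matrix, and let $|\xi|\le\pi$.*

*(a) If the integer $D\ge C(1+WN)$ satisfies $D\le\eta N|\xi|\le4D$, then $8D\le N$ and*
$$\max_{D<i\le8D}|\hat\kappa_i(\xi)|^2\le\frac{CN}D,\qquad\sum_{D<i\le8D}|\hat\kappa_i(\xi)|^2\ge cN .$$
*Consequently $\sum_{D<i\le8D}|\hat\kappa_i(\xi)|\ge c\sqrt{ND}$.*

*(b) If $B\ge\max(W,|\xi|)$ and $i\ge44BN$, then $|\hat\kappa_i(\xi)|^2\le4Ne^{-i/16}$.*

*(c) If $|\xi|\ge2W$ and $C(1+WN)\le R\le N$, then $\sum_{i\le R}|\hat\kappa_i(\xi)|^2\le CR/|\xi|$.*

Parts (a) and (b) give $\sum_i|\hat\kappa_i(\xi)|\asymp N\sqrt{|\xi|}$ for $|\xi|\ge C(W+1/N)$. ICNNM therefore charges a sinusoid a factor of order $\sqrt{N|\xi|}$ more than CNNM does.

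## IV. Mathematical Proof

### A. Proof to Theorem 6

The inequalities pass to limits, so we may assume that the $\kappa_i$ are eigenvectors of a matrix (5). Its eigenvalues are $\lambda_1\ge\cdots\ge\lambda_N>0$.

Identify $\mathbb C^N$ with the polynomials of degree less than $N$, normed in $L^2$ of the unit circle with normalized measure. Let $p_i$ correspond to $\kappa_i$, and put $\zeta=e^{\mathrm i\xi}$, so that $|\hat\kappa_i(\xi)|=|p_i(\zeta)|$. View $\mu$ as a measure on the arc $\{e^{\mathrm it}:|t|\le W\}$. Then $\langle Tf,f\rangle=\int|f|^2d\mu$.

For a finite subset $S$ of the arc, let $Q_S$ be the orthogonal projection onto the polynomials vanishing on $S$. Put
$$\Gamma(S)=\max\{|f(\zeta)|^2:\ f|_S=0,\ \|f\|\le1\}\le N.$$
We first study $\Gamma$ for fixed sets, and then average over a random set.

**Lemma 7.** *Let $S=\{z_1,\dots,z_d\}$ be a nonempty subset of the arc.*

*(i) If $d\ge11WN$ and $f|_S=0$, then $\|f/(z-z_1)\|\le7(N/d)\|f\|$.*

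*(ii) If $B\ge\max(W,|\xi|)$ and $d\ge11BN$, then $\Gamma(S)\le4^{-d}N$.*

*(iii) If $|\xi|\ge2W$, then $\Gamma(S)\ge N-3\pi d/|\xi|$.*

*Proof.* Let $f|_S=0$ and $g=f/\prod_j(z-z_j)$, which has degree at most $N-1-d$. The $l$th Taylor coefficient of $1/\prod_j(z-z_j)$ has modulus at most $\binom{l+d-1}{d-1}$. Summing over $l\le N-1-d$ and using Young's inequality gives
$$\|g\|\le\tbinom{N-1}{d}\|f\|\le(eN/d)^d\|f\|.$$

(i) Put $\delta=d/(2eN)\ge2W$. Where $|z-z_1|\le\delta$, we have $|f/(z-z_1)|\le(2\delta)^{d-1}|g|$, and the right side has norm at most $\|f\|/(2\delta)$. Elsewhere $|f/(z-z_1)|\le|f|/\delta$. Finally, $\sqrt{5/4}/\delta\le7N/d$.

(ii) We have $|f(\zeta)|\le(2B)^d\sqrt N\|g\|\le2^{-d}\sqrt N\|f\|$.

(iii) Put $q=\lceil2\pi/|\xi|\rceil\le3\pi/|\xi|$. The angle between $z_j$ and $\zeta$ lies in $[|\xi|/2,\pi]$, so $0$ is a convex combination of the points $(z_j/\zeta)^l$, $0\le l\le q$. The same combination of the monomials $(z/\zeta)^l$ is a polynomial $b_j$ with $b_j(z_j)=0$, $b_j(\zeta)=1$, and $|b_j|\le1$ on the circle. If $dq<N$, test $\Gamma(S)$ with $\prod_jb_j\cdot\sum_{l<N-dq}(z/\zeta)^l$. Otherwise there is nothing to prove. ∎

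The next lemma is the main estimate. It says that $\Gamma$ decreases at a steady rate, wherever on the arc the points are added.

**Lemma 8.** *There are $c_0,C_0>0$ such that the following holds. Let $S$ consist of $d$ points of the arc, with $C_0(1+WN)\le d\le c_0N|\xi|$. For distinct points $z_0,z_*$ of the arc outside $S$,*
$$\Gamma(S)-\Gamma(S\cup\{z_0\})\le\frac{Cd}{N\xi^2},\qquad\Gamma(S)-\Gamma(S\cup\{z_0,z_*\})\ge\frac{cd}{N\xi^2}.$$

*Proof.* **Step 1: transfer to the real line.** Rotate $z_0$ to $1$, and substitute $x=\cot(t/2)$ for $z=e^{\mathrm it}$. The map $f\mapsto F=(x-\mathrm i)^{N-1}f$ is an isometry onto the polynomials in $x$ of degree less than $N$, with weight $\pi^{-1}(1+x^2)^{-N}$. Moreover, $f(1)=0$ exactly when $\deg F\le N-2$.

The points of $S$, the point $z_*$ and the point $\zeta$ become real points $1/y_j$, $1/y_*$ and $X$. Put $\beta=14N/d$. We have $|y_j|,|y_*|\le2W$ and $\sqrt{1+X^2}=2/|\zeta-z_0|$. For suitable $c_0,C_0$ it follows that
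$$|y|\beta\le\tfrac14,\qquad|y|\sqrt{1+X^2}\le\tfrac12,\qquad\frac1{|\xi|}\le\sqrt{1+X^2}\le\frac4{|\xi|},\tag{6}$$
for every $y\in\{y_1,\dots,y_d,y_*\}$.

The polynomials vanishing on $S$ correspond to $F=u\prod_j(1-y_jx)$ with $\deg u\le\nu:=N-1-d$. Their norm is that of $u$ in $L^2(w)$, where
$$w=\frac{\prod_j(1-y_jx)^2}{\pi(1+x^2)^N},\qquad v:=-\frac{w'}w=\frac{2Nx}{1+x^2}+\sum_j\frac{2y_j}{1-y_jx}.$$
Since $|x|\le2/|z-1|$, Lemma 7(i) gives $\|xF\|\le\beta\|F\|$ whenever $\deg F\le N-2$ and $F$ vanishes at $d-1$ or more of the points $1/y_j$. Apply this to $F$ and to $F/(1-y_jx)$. With (6), we obtain
$$\|xu\|\le\beta\|u\|\quad(\deg u<\nu),\qquad\Big\|\frac u{1-y_jx}\Big\|\le2\|u\|\quad(\deg u\le\nu).\tag{7}$$

Let $u_0,\dots,u_\nu$ be the orthonormal polynomials of $w$, with positive leading coefficients. Put $a=\int xu_\nu u_{\nu-1}w$. This is the ratio of the leading coefficients of $u_{\nu-1}$ and $u_\nu$, and $0<a\le\beta$ by (7). The Christoffel–Darboux formula is
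$$\Psi(x,x'):=\sum_{l<\nu}u_l(x)u_l(x')=a\,\frac{u_\nu(x)u_{\nu-1}(x')-u_{\nu-1}(x)u_\nu(x')}{x-x'}.$$
With $Z=\pi(1+X^2)w(X)$, we have
$$\Gamma(S\cup\{z_0\})=Z\Psi(X,X),\qquad\Gamma(S)-\Gamma(S\cup\{z_0\})=Zu_\nu(X)^2.\tag{8}$$

**Step 2: three identities.** Let $U=(u_\nu,u_{\nu-1})^T$ and $[\varphi]=\int UU^T\varphi\,w\,dx$. Define the symmetric $2\times2$ matrices
$$M_0=\Big[\frac1{1+x^2}\Big],\quad M_1=\Big[\frac x{1+x^2}\Big],\quad Y_j=\Big[\frac1{1-y_jx}\Big],\quad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad E=\frac J2-aM_1.$$
The matrix $M_0$ is positive definite, and $\|Y_j\|\le2$ by (7). Since $w=O(|x|^{-2\nu-2})$, the integrations by parts below have no boundary terms.

First, $[v]=\int(UU^T)'w=(\nu/a)J$. Inserting the formula for $v$ gives
$$2NE=(d+1)J+2a\sum_jy_jY_j,\qquad\text{so}\qquad\|2NE\|\le3d.\tag{9}$$

Second, $\operatorname{tr}[xv]=\int(xu_\nu^2+xu_{\nu-1}^2)'w=4\nu$. Also,
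$$xv=2N-2d-\frac{2N}{1+x^2}+\sum_j\frac2{1-y_jx}.$$
Therefore
$$2N\operatorname{tr}M_0=4+2\sum_j\operatorname{tr}Y_j\le12d.\tag{10}$$

Third, put $s_l=\int u_lw/(x-\mathrm i)$ and $\gamma=au_{\nu-1}(\mathrm i)s_\nu$. By orthogonality,
$$M_1+\mathrm iM_0=\Big[\frac1{x-\mathrm i}\Big]=\begin{pmatrix}u_\nu(\mathrm i)s_\nu&u_{\nu-1}(\mathrm i)s_\nu\\u_{\nu-1}(\mathrm i)s_\nu&u_{\nu-1}(\mathrm i)s_{\nu-1}\end{pmatrix}.$$
The identity $\int\Psi(x,\mathrm i)w\,dx=1$ says that $au_\nu(\mathrm i)s_{\nu-1}=\gamma-1$. Hence
$$\det(E-\mathrm iaM_0)=\gamma(\gamma-1)-(\tfrac12-\gamma)^2=-\tfrac14.$$
Taking real parts gives $\det(aM_0)=\frac14+\det E$. This is at least $\frac18$, by (9) and $d\le\pi c_0N$. By (10) and $a\le\beta$, we have $\operatorname{tr}(aM_0)\le84$. Thus
$$\text{both eigenvalues of }aM_0\text{ lie in }[\tfrac1{672},84].\tag{11}$$
Combining this with (10) also gives $a\asymp N/d$.

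**Step 3: the value at $X$.** Let $\rho=|U(X)|$, which is positive because $\Psi(X,X)>0$. Put $\theta=(u_{\nu-1}(X),-u_\nu(X))^T/\rho$ and $u=\theta^TU$. Then $u(X)=0$ and $\Psi(x,X)=a\rho\,u(x)/(x-X)$.

Use the reproducing property and integrate by parts. Since $u$ is orthogonal to $\partial_x\Psi(x,X)$, we get
$$u'(X)=\int u'\Psi(x,X)w\,dx=\int u\,\Psi(x,X)\,vw\,dx.$$
Consequently
$$\Psi(X,X)=a\rho\,u'(X)=a^2\rho^2\Lambda,\qquad\Lambda:=\int\frac{u^2vw}{x-X}\,dx.\tag{12}$$
Comparing leading coefficients gives $\int u^2w/(x-X)=\theta^TJ\theta/(2a)$. We also have the partial fractions
$$\frac{(1+X^2)\,x}{(1+x^2)(x-X)}=\frac X{x-X}+\frac{1-Xx}{1+x^2},\qquad\frac{1-yX}{(1-yx)(x-X)}=\frac1{x-X}+\frac y{1-yx}.$$
Together these yield
$$a(1+X^2)\Lambda=\theta^T\Big(2NaM_0+2NXE+(1+X^2)\sum_j\frac{y_j(J+2ay_jY_j)}{1-y_jX}\Big)\theta .$$
By (6) and (9), the last two terms have total norm at most $5d\sqrt{1+X^2}\le20c_0N$. For small $c_0$, (11) therefore gives $a(1+X^2)\Lambda\asymp N$.

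Lemma 7(iii) gives $\Gamma(S\cup\{z_0\})\asymp N$. So (8) and (12) imply
$$Z\rho^2\asymp\frac{1+X^2}a\asymp\frac d{N\xi^2}.\tag{13}$$
Since $u_\nu(X)^2\le\rho^2$, the upper bound follows.

**Step 4: the second point.** Let $g$ be $\Psi(\cdot,1/y_*)$ normalized in $L^2(w)$. Then
$$\Gamma(S)-\Gamma(S\cup\{z_0,z_*\})=Z\big(u_\nu(X)^2+g(X)^2\big).$$
By the Christoffel–Darboux formula, $(1-y_*x)g=\alpha_1u_\nu+\alpha_2u_{\nu-1}$ for some real $\alpha_1,\alpha_2$. We have $g\perp u_\nu$ and $\|y_*xg\|\le\frac14$. Hence $|\alpha_1|\le\frac14$ and $\alpha_1^2+\alpha_2^2\ge\frac9{16}$, so $|\alpha_2|\ge\frac12$.

Evaluating at $X$ gives $|u_{\nu-1}(X)|\le3|g(X)|+|u_\nu(X)|/2$. Thus $u_\nu(X)^2+g(X)^2\ge c\rho^2$, and (13) gives the lower bound. ∎

We now return to $\mu$. Let $e_z$ be the polynomial with $\langle f,e_z\rangle=f(z)$, so that $T=\sum_z\mu(z)e_ze_z^*$. For $\tau>0$, let $S_\tau$ be the random set of atoms with
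$$\mathbb P(S_\tau=S)\ \propto\ \det[\langle e_z,e_{z'}\rangle]_{z,z'\in S}\prod_{z\in S}\frac{\mu(z)}\tau.$$
The following facts are known. For (i) see [7]; we include the short argument.

**Lemma 9.** *(i) $\mathbb E\,Q_{S_\tau}=\tau(T+\tau)^{-1}$. In particular,*
$$\bar\Gamma(\tau):=\mathbb E\,\Gamma(S_\tau)=\sum_l\frac\tau{\lambda_l+\tau}|p_l(\zeta)|^2.$$

*(ii) $|S_\tau|$ is distributed as a sum of independent Bernoulli variables with means $\lambda_l/(\lambda_l+\tau)$.*

*(iii) If $\tau'<\tau$, there is a coupling with $S_\tau\subset S_{\tau'}$.*

*Proof.* By the Cauchy–Binet formula,
$$\frac{\det(\mathrm{Id}+T/\tau+ff^*)}{\det(\mathrm{Id}+T/\tau)}=1+\mathbb E\|Q_{S_\tau}f\|^2.$$
The left side equals $1+\langle\tau(T+\tau)^{-1}f,f\rangle$, which proves (i). Similarly, $\mathbb E\,s^{|S_\tau|}=\det(\mathrm{Id}+sT/\tau)/\det(\mathrm{Id}+T/\tau)$, which proves (ii).

The set $S_\tau$ is determinantal with marginal kernel $A(A+\tau)^{-1}$, where $A$ is the Gram matrix of the vectors $\sqrt{\mu(z)}\,e_z$. Lyons [8, Theorem 8.1] proved that if two commuting positive contractions are ordered, their determinantal measures are stochastically ordered in the same way. Strassen's theorem then gives the coupling. ∎

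For $\tau=\lambda_i$, part (ii) gives $\mathbb E|S_\tau|\ge i/2$. By Chernoff's bound,
$$\mathbb P(|S_{\lambda_i}|<i/4)\le e^{-i/16}.\tag{14}$$

**Lemma 10.** *If $224(1+WN)\le i<N$, then $\lambda_{i+1}\le\lambda_i/4$.*

*Proof.* Let $f$ be a unit vector in the span of $p_i,\dots,p_N$. By Lemma 9(i), $\mathbb E\|Q_{S_{\lambda_i}}f\|^2\ge\frac12$. By (14), there is a set $S$ with $|S|\ge i/4$ for which $g=Q_Sf$ has norm at least $\frac12$. For $z_1\in S$, Lemma 7(i) gives
$$\|g\|^2=|\langle f,g\rangle|\le\|(z-z_1)f\|\,\|g/(z-z_1)\|\le28(N/i)\,\|(z-z_1)f\|\,\|g\|.$$
Hence $\|(z-1)f\|\ge i/(56N)-W\ge2W$. On the other hand, $\int|(z-1)f|^2d\mu\le W^2\lambda_i$.

The polynomials $(z-1)f$, with $f$ in this span and $\deg f\le N-2$, form a space of dimension at least $N-i$. On it the Rayleigh quotient of $T$ is at most $\lambda_i/4$. The Courant–Fischer theorem finishes the proof. ∎

*Proof of Theorem 6.* (b) By (14) and Lemma 7(ii),
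$$|p_i(\zeta)|^2\le2\bar\Gamma(\lambda_i)\le2N(e^{-i/16}+4^{-i/4})\le4Ne^{-i/16}.$$

(c) Lemmas 9(ii) and 10 give $\mathbb E|S_{\lambda_R}|\le R+1$. By Lemma 7(iii),
$$\tfrac12\sum_{i\le R}|p_i(\zeta)|^2\le N-\bar\Gamma(\lambda_R)\le3\pi(R+1)/|\xi|.$$

(a) Take $\eta=c_0/10$. Then Lemma 8 applies to all $d\in[D/2,10D]$, and in this range $d/(N\xi^2)\asymp N/D$. By Lemma 10, $\lambda_{l+1}\le\lambda_l/4$ for all $l\ge D/4$.

Let $D\le i\le9D$ and $\tau=\lambda_i$. In Lemma 9(ii), a variable with $l>i$ equals $1$ with probability at most $4^{i-l}$. A variable with $l\le i$ equals $0$ with probability at most $4^{\max(l,\lceil D/4\rceil)-i}$. Hence
$$\mathbb E\big||S_{\lambda_i}|-i\big|\le C,\qquad\mathbb P\big(\big||S_{\lambda_i}|-i\big|>D/2\big)\le Ce^{-cD}.\tag{15}$$

For $D<i\le8D$, couple $S_{\lambda_i}\subset S_{\lambda_{i+1}}$ and add the extra points one at a time. By Lemma 8 and (15),
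$$\bar\Gamma(\lambda_i)-\bar\Gamma(\lambda_{i+1})\le CN/D+CNe^{-cD}\le CN/D.$$
By Lemma 9(i), the left side is a sum of nonnegative terms, and the $i$th is at least $(\frac12-\frac15)|p_i(\zeta)|^2$. This proves the first inequality.

Next couple $S_{\lambda_{2D}}\subset S_{\lambda_{4D}}$. With probability at least $\frac12$, their sizes lie in $[1.5D,4.5D]$ and differ by at least $D$. Adding points two at a time, and using that $\Gamma$ is monotone, we get
$$\bar\Gamma(\lambda_{2D})-\bar\Gamma(\lambda_{4D})\ge cN.$$
In this difference the coefficient of $|p_l(\zeta)|^2$ is at most $1$ for every $l$, and at most $4^{-D}$ for $l\le D$ or $l>8D$. Since $\sum_l|p_l(\zeta)|^2=N$, the second inequality follows.

The last claim follows from $\sum|p_i|\ge\sum|p_i|^2/\max|p_i|$. ∎

### B. Proof to Theorems 1 and 2

Put $b=1/(4nh)$, and let $\mathcal L$ be the projection onto the frequencies $|\omega|_\infty\le b$. The next two lemmas hold, with the same proofs, when the entries of a tensor are vectors. We may therefore apply their $n=1$ case along a single axis.

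**Lemma 11.** *If $\Omega$ has no hole of side $h$, there is a linear map $\mathcal R=\mathcal R\mathcal P_\Omega$ with $\|\mathcal R\|\le2h^{n/2}$ and $\mathcal R\mathcal L=\mathcal L$. If $\hat L$ is supported in $\{|\omega_j|\le B_j\ \forall j\}$, with all $B_j\ge b$, then*
$$\|\mathcal RL\|\le C\prod_j(hB_j)^{1/2}\,\|L\|.$$

*Proof.* For each $t$ choose $\pi(t)\in\Omega\cap(t+\{0,\dots,h-1\}^n)$, and put $(\mathcal HL)(t)=L(\pi(t))$. Each sample is used at most $h^n$ times, so $\|\mathcal H\|\le h^{n/2}$.

Let $L^\sharp(t)$ be the maximum of $|L|$ on the same cube. For any sequence $(x_s)$ and any $B>0$,
$$\max_{0\le s<h}|x_s|^2\le\sum_{0\le s<h}\Big(\big(\tfrac1h+2B\big)|x_s|^2+\tfrac1{2B}|x_{s+1}-x_s|^2\Big).$$
Indeed, the maximum is at most the mean plus the total variation of $|x_s|^2$. Apply this along each axis and sum over $t$. The forward differences satisfy $\|\nabla_jL\|\le B_j\|L\|$, so
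$$\|\mathcal HL\|^2\le\|L^\sharp\|^2\le\prod_j(1+\tfrac52hB_j)\,\|L\|^2.$$

Also, $|\mathcal HL-L|\le h\sum_j(\nabla_jL)^\sharp$ pointwise. For $L=\mathcal LL$ this gives
$$\|\mathcal HL-L\|\le nhb\,(1+\tfrac52hb)^{n/2}\|L\|\le\tfrac12\|L\|.$$
So $\mathcal{LHL}$ has an inverse of norm at most $2$ on the range of $\mathcal L$. Take $\mathcal R=(\mathcal{LHL})^{-1}\mathcal{LH}$. ∎

**Lemma 12.** *If in addition $K$ is axis-wise $W$-admissible, $hW\le c$ and $N\ge Ch$, then every $L$ satisfies*
$$\|L-\mathcal RL\|\le C\,\Phi(L)/\sqrt{kN/h}.$$

*Proof.* Divide $(-\pi,\pi]$ into the bands $E_0=\{|\xi|\le b\}$ and $E_l=\{2^{l-1}b<|\xi|\le2^lb\}$, $l\ge1$. Put $D_l=2^{l-1}\lfloor\eta Nb\rfloor$. Let $I_l=(D_l,8D_l]$ for $l\ge1$, and let $I_0=\{1,\dots,N\}$. Every index lies in at most four of these sets.

On each axis, $\sum_{i\in I_0}|\hat\kappa_i(\xi)|\ge\sqrt N$. By Theorem 6(a),
$$\sum_{i\in I_l}|\hat\kappa_i(\xi)|\ge c\sqrt N\,(2^lN/h)^{1/2}\qquad(\xi\in E_l,\ l\ge1).$$
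For a multi-index $\mathbf l$, let $L_{\mathbf l}$ be the part of $L$ with frequencies in $\prod_jE_{l_j}$, and put $|\mathbf l|=\sum_jl_j$. Apply (4) to the index sets $\prod_jI_{l_j}$ and sum. This gives
$$4^n\Phi(L)\ge c\sqrt{kN/h}\sum_{\mathbf l\ne0}2^{|\mathbf l|/2}\|L_{\mathbf l}\|.$$
By Lemma 11, $L-\mathcal RL=\sum_{\mathbf l\ne0}(L_{\mathbf l}-\mathcal RL_{\mathbf l})$, and each term has norm at most $C2^{|\mathbf l|/2}\|L_{\mathbf l}\|$. ∎

Now let $\Delta=\bar L-L_0$, so that $\|\mathcal P_\Omega\Delta\|\le2\epsilon$. For every index set $I$, the inequality $\Phi(\bar L)\le\Phi(L_0)$ and the triangle inequality give
$$\Phi(\Delta)\le2\Phi_I(\Delta)+2\Phi_{I^c}(L_0).\tag{16}$$
Let $I$ index the $r$ largest $\sigma_i(L_0)$. By (3), (16) and Lemmas 11 and 12,
$$\|\Delta\|\le C\sqrt{rh/N}\,\|\Delta\|+C\,\frac{\mathrm{tail}_r(L_0)}{\sqrt{kN/h}}+4h^{n/2}\epsilon.$$
For $r\le cN/h$, the first term on the right is at most $\|\Delta\|/2$. This proves Theorem 2. Taking $r=r_K(L_0)$ and $\epsilon=0$ proves Theorem 1. ∎

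### C. Proof to Theorem 3

Suppose that $R\ge44BN$ and $I=\{1,\dots,R\}^n$. At most $nq^{n-1}$ multi-indices have largest entry $q$. For $q>R$, each of them has $\sigma_i(L_0)\le2\sqrt k\,e^{-q/32}\|L_0\|$, by Theorem 6(b). Hence
$$\Phi_{I^c}(L_0)\le C\sqrt k\,e^{-cR}\|L_0\|.\tag{17}$$

**(a)** Apply Theorem 2 and (17) with $R=\lfloor(cN/h)^{1/n}\rfloor$ and $r=R^n$.

**(b)** Let the incomplete axes be $1,\dots,n'$. Let $\mathcal R_j$ be the map of Lemma 11 for $\Omega_j$, acting along axis $j$. Let $\Phi^j$ be the objective formed with the filters of $K_j$ alone, and let $\Phi^j_R$ be the sum of its first $R$ terms.

Take $R=\lfloor c_1N/h\rfloor$ and $\delta=1/(8n)$. For small $c_1$, (3) and Lemma 12 show that every $L$ satisfies
$$\Phi_R^j(L-\mathcal R_jL)\le\delta\,\Phi^j(L),\qquad\Phi_R^j(\mathcal R_jL)\le(1+\delta)\Phi^j(L).$$
Put $I=\{i:i_j\le R\text{ for all }j\le n'\}$, and write
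$$\Delta=\mathcal R_1\cdots\mathcal R_{n'}\Delta+\sum_{j\le n'}\mathcal R_1\cdots\mathcal R_{j-1}(\mathrm{Id}-\mathcal R_j)\Delta .$$
Maps and filters along different axes commute, so the two inequalities can be applied one axis at a time. Thus $\Phi_I$ of the sum is at most $((1+\delta)^n-1)\Phi(\Delta)\le\Phi(\Delta)/4$.

The first term has norm at most $(2\sqrt h)^{n'}\cdot2\epsilon$, and $|I|\le k/h^{n'}$. By (3), it contributes at most $Ck\epsilon$ to $\Phi_I(\Delta)$. Now (16) gives
$$\Phi(\Delta)\le4\Phi_{I^c}(L_0)+Ck\epsilon.$$
Apply Theorem 6(b) along each incomplete axis and (3) along the remaining ones. This gives $\Phi_{I^c}(L_0)\le Cke^{-cR}\|L_0\|$. Conclude with $\|\Delta\|\le\Phi(\Delta)/\sqrt k$.

**(c)** Let $I=\{1,\dots,R\}^n$, and let $\Phi'$ be the objective after rotation. If $|\omega|_\infty>b$, Theorem 6(c) gives
$$\sum_{i\in I}|\hat\kappa_i(\omega)|^2\le CN^{n-1}R/b\le k/2$$
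for small $c_1$. So the vector $(\hat\kappa_i(\omega))_{i\notin I}$, of dimension $k'\in[k/2,k]$, has a real or imaginary part of length at least $\sqrt k/2$.

On the unit sphere of $\mathbb R^{k'}$, the $\ell_1$ norm has mean at least $\sqrt{2k'/\pi}$ and Lipschitz constant $\sqrt{k'}$. By Lévy's concentration inequality, the rotated vector has $\ell_1$ norm at least $ck$, except with probability $2e^{-ck}$. Take a union bound over the $m$ frequencies. Then (4) gives $\Phi'(L)\ge ck\|L-\mathcal LL\|$ for all $L$.

Since $\Delta=\mathcal R\Delta+(\mathrm{Id}-\mathcal R)(\Delta-\mathcal L\Delta)$, it follows that
$$\|\Delta\|\le Ch^{n/2}\big(\Phi'(\Delta)/k+\epsilon\big).$$
The rotation preserves $\sum_{i\notin I}\sigma_i(L_0)^2$, so $\Phi'_{I^c}(L_0)\le\sqrt k\,\Phi_{I^c}(L_0)$. By (3), (16) and (17),
$$\Phi'(\Delta)/k\le2(c_1/h)^{n/2}\|\Delta\|+Ce^{-cR}\|L_0\|.$$
For small $c_1$ the term containing $\|\Delta\|$ is absorbed, and the claim follows.

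**(d)** Take $r=\lfloor cN/h\rfloor$, and let $|L_0|_s$ be the seminorm in the statement. For $D=2^lr$, $l\ge0$, split $L_0$ at the frequency $D/(44N)\ge W$. Apply (3) to the high part and Theorem 6(b) to the low part:
$$\Phi_{(D,2D]}(L_0)\le\sqrt{ND}\,(44N/D)^s|L_0|_s+2D\sqrt N\,e^{-D/32}\|L_0\|.$$
Since $s>1/2$, the sum over $l$ converges. Insert it into Theorem 2. ∎

### D. Proof to Theorem 4

Put $\ell=\log(e\chi)$. Fix $\omega$ with $|\omega|_\infty>b$, attained on axis $j$. Choose $D\asymp N|\omega_j|$ as in Theorem 6(a). Let $e$ be the unit plane wave of frequency $\omega$ on the kernel.

Draw an eigenvector $\kappa_i$ of $G$ with probability $|\hat\kappa_i(\omega)|^2/k$, and let $V$ be the logarithm of its eigenvalue. Define $V_0$ in the same way from the product eigenbasis of $G_0$. The coordinates of its random multi-index are independent.

Let $\mathcal E$ be the event that the $j$th coordinate lies in $(D,8D]$. By Theorem 6(a), $\mathbb P(\mathcal E)\ge c_2$ for a constant $c_2>0$, and each value in this range has probability at most $C/D$. By Lemma 10, the corresponding log-eigenvalues of $T_j$ are separated by $\log4$. Conditioning on the other coordinates gives
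$$\mathbb P(\mathcal E,\ |V_0-x|\le t)\le C(1+t)/D\qquad\text{for all }x\in\mathbb R,\ t\ge0.\tag{18}$$

Add independent standard logistic variables $\vartheta,\vartheta_0$ to $V,V_0$. Then
$$\mathbb P(V+\vartheta\le\log\tau)=\langle\tau(G+\tau)^{-1}e,e\rangle,$$
and likewise for $G_0$. Matrix inversion reverses order. Hence the quantile coupling satisfies
$$0\le(V+\vartheta)-(V_0+\vartheta_0)\le\log\chi.$$
Extend this coupling to the underlying indices by their conditional laws. Outside an event of probability $c_2/2$, both logistic variables are bounded by a constant, and then $|V-V_0|\le C\ell$.

Let $a_i$ be the probability that $\kappa_i$ is drawn, $\mathcal E$ occurs, and $|V-V_0|\le C\ell$. Then $a_i\le|\hat\kappa_i(\omega)|^2/k$ and $\sum_ia_i\ge c_2/2$. By (18), $a_i\le C\ell/D$. Therefore
$$\sum_i|\hat\kappa_i(\omega)|\ge\sqrt k\sum_i\sqrt{a_i}\ge c\sqrt{kN|\omega|_\infty/\ell}.$$

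Let $L_l$ be the part of $L$ with $2^{l-1}b<|\omega|_\infty\le2^lb$. By (4), $\|L_l\|\le C\Phi(L)\sqrt{h\ell/(2^lkN)}$. Only levels with $2^l\le Ch$ occur, and $n\ge2$. So Lemma 11 gives
$$\|L-\mathcal RL\|\le C\sum_{l\ge1}2^{ln/2}\|L_l\|\le C\,\Phi(L)\sqrt{h^n\ell/(kN)}.$$
Use this in place of Lemma 12 in the proof of Theorem 2. ∎

### E. Proof to Theorem 5

**(a)** Multiplying $L$ by $(-1)^{t_1}$ preserves the observations and only changes signs of rows and columns of $\mathcal A_k(L)$. It therefore maps minimizers to minimizers. By convexity, the average of a minimizer and its image is a minimizer, and it vanishes on the odd slices.

**(b)** With the Rudin–Shapiro signs [13], the function $\varphi(t)=\sum_{l=1}^R\pm\cos(2\pi lt/N)$ satisfies $|\varphi|\le\sqrt{2R}$ on $\mathbb R$. Put $L_0(t)=\prod_j\varphi(t_j)$ and $A=(2R)^{n/2}$. Then $|L_0|\le A$ and $\|L_0\|=2^{-n}A\sqrt m$.

The $r$ frequencies of $L_0$ have equal amplitudes, and their plane waves are orthogonal on the kernel. Hence $\mathcal A_k(L_0)$ has rank $r$ and operator norm $\sqrt{k/r}\,\|L_0\|$.

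Let $L_1(t)=A\cos(2\pi t_1/h)$, and tile the index set by cubes of side $h$, starting at the origin. The difference $L_1-L_0$ is nonnegative at the first corner of each cube, and nonpositive $h/2$ steps further along axis 1. By Bernstein's inequality and $R\le H$, it changes by at most $4\pi A/h$ per step. So each cube contains a point where $|L_1-L_0|\le4\pi A/h$.

Let $\Omega$ consist of one such point per cube. It has no hole of side $2h$, and $L_1-\mathcal P_\Omega(L_1-L_0)$ is feasible. Both objectives of the correction term are at most
$$k\,\|\mathcal P_\Omega(L_1-L_0)\|\le4\pi A\sqrt{km}\,H^{n/2}/h\le C\sqrt k\,\|L_0\|.$$
The matrix $\mathcal A_k(L_1)$ has rank two, so its nuclear norm is at most $C\sqrt k\,\|L_0\|$. Apply Theorem 6(b) with $B=2\pi/h$ on axis 1 and $B=1/N$ on the other axes. With Cauchy–Schwarz, this gives $\Phi(L_1)\le C\sqrt{kH}\,\|L_0\|$.

The nuclear norm never exceeds $\Phi$. So every minimizer has $\|\mathcal A_k(\bar L)\|_*\le C\sqrt{kq}\,\|L_0\|$, with $q=1$ for CNNM and $q=H$ for ICNNM. By duality,
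$$\langle\bar L,L_0\rangle=\tfrac1k\langle\mathcal A_k(\bar L),\mathcal A_k(L_0)\rangle\le C\sqrt{q/r}\,\|L_0\|^2.$$
Hence $\|\bar L-L_0\|\ge(1-C\sqrt{q/r})\|L_0\|$. ∎

## V. Conclusion and Future Work

Eigenvectors learned from band-limited references make the ICNNM objective penalize high frequencies, although the eigenvalues are discarded. As a result, ICNNM solves TCAS at sampling rates that tend to zero. It reaches the Nyquist order for arbitrary sets in order one, for product sets in every order, and for arbitrary sets in every order after a random rotation. CNNM has no such guarantee.

The results have three limitations. The constants are not optimized, and the theorems give no numerical guarantee for kernels as small as $13\times13$. The eigenvectors are taken to be exact, although the relevant eigenvalues are exponentially small. Finally, natural images have power-law spectra and are not band-limited. Determining the growth of $\sum_i|\hat\kappa_i(\omega)|$ for such spectra, and the sharp dependence on $h$ in Theorem 4, remain open.
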